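\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
\textbf{\LARGE Exact Detection Boundaries for Multiscale Cochran-Mantel-Haenszel Scanning in Every Dimension}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how weak a local conditional association can be and still be found by a valid test of conditional independence. Our starting point is the multiscale Cochran-Mantel-Haenszel (CMH) scan of Kang, Mao and Ma. Its level guarantee needs a conditioning variable of dimension $d\le3$, and its consistency guarantee needs $d=1$ and an association of constant sign. We give a bias-corrected scan that controls the family-wise error rate in finite samples, at all resolutions and in every dimension, and is consistent against every alternative. Our main result is that the same scan attains the design-conditional minimax detection boundary, including its constant, in two regimes. In the first, the boundary is that of a Gaussian scan. The second arises for Lipschitz conditionals when $d\ge5$. There only unusually close pairs of observations are informative, and the constant charges more for searching over the conditioning variable than for searching over the two responses.
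\end{abstract}

\section{Introduction}

A test of the conditional independence (CI) of $X$ and $Y$ given $Z$ is most useful when it also reports where the dependence lies. Scanning procedures do this by examining many regions of the sample space at several resolutions. Such a procedure should report no spurious region, should eventually find any dependence, and should need no stronger a signal than any other valid test.

\citet{kang} proposed a scan for CI, called multiCMH, that extends the unconditional scan of \citet{ma}. It groups the observations into small strata according to $Z\in\mathbb R^d$ and computes a CMH statistic on each dyadic window of the $(X,Y)$ space. Let $h$ be the largest stratum diameter. Their Theorem~6 gives asymptotic level $\alpha$ at a fixed scanning depth if the conditional laws of $X$ and $Y$ are Lipschitz in Hellinger distance and $h=o(n^{-1/4})$. Their Theorem~7 gives consistency if $h=o(n^{-1/2})$, the alternative is smooth, and the conditional log odds ratio of some window is nonzero and never changes sign. However, $O(n)$ strata covering a set of positive volume have $h\gtrsim n^{-1/d}$. The two theorems therefore apply only when $d\le3$ and $d=1$, respectively, and neither says how strong an association must be.

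Other work on stratification concerns the global hypothesis. \citet{neykov} found minimax separation rates, up to constants, for low-dimensional $Z$. \citet{kim} bounded the excess Type I error (T1E) of local permutation tests by a product of two smoothness terms, and introduced fine strata nested in coarse cells, which we also use. \citet{chen} obtained bounds conditional on the observed values of $Z$ for data-adaptive strata, and showed that pairs lose at most a constant factor in power under smoothness. Weighted matched pairs were used by \citet{hore} under a monotonicity assumption. Given a modulus of continuity, tests with uniform level and consistency are known to exist \citep{boeken}. These results do not identify a detection boundary for local associations.

Two further lines of research bear on that boundary. For a signal confined to one of $N$ regions, with no nuisance function, it is $\sqrt{2\log N}$ standard errors, and scale-dependent thresholds attain it \citep{dumbgen,arias,walther}. For a variance or covariance with unknown $s$-H\"older regression functions, differences between close pairs give the rate $n^{-4s/(d+4s)}$ when $d>4s$; see \citet{robins08,robins09}, \citet{shen} and \citet{aronow}. The exponents and the Gaussian constant below come from these two literatures.

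Our main result, Theorem~\ref{thm:boundary}, gives matching upper and lower bounds with exact constants. Suppose for illustration that $Z$ is uniform, that the conditionals are $L$-Lipschitz, and that the association occupies a small box $I\times J\times K$ of volume $e^{-\lambda}$. In the two regimes of that theorem, the smallest detectable conditional correlation is asymptotically
\[
\Big(\frac{2\lambda}{n|K|}\Big)^{1/2}
\qquad\text{and}\qquad
\left(\frac{(d+2)(d+4)(2L)^d}{2\omega_d}\cdot
\frac{\max\{\lambda,\;2^{d/2}\log(1/|K|)\}}{n^2|K|}\right)^{2/(d+4)},
\]
where $\omega_d$ is the volume of the unit ball. To our knowledge the second constant is new, and no CI test was previously known to attain either. A single scan attains both without knowing the box or the density of $Z$. It also has finite-sample error control and is consistent against every alternative, for every $d$.

Some restriction on the null is unavoidable, even for pointwise level combined with consistency \citep{shah,sutherland}. We keep the smoothness condition of \citet{kang} and allow any H\"older exponent. Like the CMH test itself, we condition on $Z_1,\dots,Z_n$, and optimality is understood in this conditional sense.

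\section{Method}

Let $(X_i,Y_i,Z_i)$, $i\in[n]$, be iid on $(0,1]\times(0,1]\times(0,1]^d$. A distribution $P$ is specified by $P_Z$ and a kernel $P_{XY\mid Z}(\cdot\mid z)$ defined at every $z$. We call $\bZ=(Z_1,\dots,Z_n)$ the \emph{design}. Fix $\alpha\in(0,1)$, $s\in(0,1]$ and $L>0$, and let $\mcl D_H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. We say that $P$ is \emph{marginally smooth} if, for all $z,z'$,
\[
\mcl D_H(P_{X\mid Z=z},P_{X\mid Z=z'})\vee\mcl D_H(P_{Y\mid Z=z},P_{Y\mid Z=z'})\le L\|z-z'\|^s .
\]
The null class $\mcl P_0$ consists of the marginally smooth $P$ whose kernel is a product measure at every $z$. We write $a_n\ll b_n$ for $a_n/b_n\to0$. All proofs are in the Supplementary Materials.

\subsection{Binary $X$ and $Y$}

A \emph{stratification} is a family of disjoint sets $S\subset[n]$ chosen from the design alone. Let $h_S$ be the diameter of $\{Z_i:i\in S\}$. For scores $a_i=a(X_i)$ and $b_i=b(Y_i)$ with stratum means $\bar a,\bar b$, put
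\begin{equation}\label{eq:UV}
U_S=\sum_{i\in S}(a_i-\bar a)(b_i-\bar b),\qquad
V_S=\frac1{|S|-1}\sum_{i\in S}(a_i-\bar a)^2\sum_{i\in S}(b_i-\bar b)^2 .
\end{equation}
These are the numerator and conditional variance in the score version of the CMH test \citep{mantel}. For scores in $\{0,1\}$, the usual statistic is $M_n=\sum_SU_S/(\sum_SV_S)^{1/2}$. We first show that the dimension restriction can be removed from its consistency, but not from its level.

\begin{proposition}[The uncorrected statistic]\label{prop:cmh}
Let $X,Y$ be binary with scores in $\{0,1\}$. Let the strata partition $[n]$ and have sizes between $2$ and a fixed $\eta$.
\begin{enumerate}
\item[(i)] Suppose $\Cov(a(X),b(Y)\mid Z)$ is nonnegative and not a.s.\ zero, and $n^{-1}\sum_Sh_S\to0$ in probability. Then $\PP(M_n\ge c_0\sqrt n)\to1$ for some $c_0>0$.
\item[(ii)] If $d\ge5$, then for every such stratification rule there is a $P\in\mcl P_0$ with $Z$ uniform and $\limsup_n\PP_P(M_n>\log n)=1$.
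\end{enumerate}
\end{proposition}

\subsection{General $X$ and $Y$}

Let $\mcl I_l$ be the partition of $(0,1]$ into $2^l$ equal half-open intervals. A \emph{box} of depths $(l_1,l_2,l_3)$ is a set $W=I\times J\times K$ with $I\in\mcl I_{l_1}$, $J\in\mcl I_{l_2}$, and $K$ a dyadic cube of side $2^{-l_3}$. Its volume is $|W|=|I||J||K|$, and $I\times J$ is its \emph{window}. On this box we use \eqref{eq:UV} with the Haar scores $a=\phi_I$ and $b=\phi_J$, and we write
\[
\phi_I=|I|^{-1/2}(1_{I^{left}}-1_{I^{right}}),\qquad
c_{IJ}(z)=\Cov\{\phi_I(X),\phi_J(Y)\mid Z=z\}.
\]
Values outside $I$ or $J$ receive the score zero and stay in their stratum, so strata do not widen as the window shrinks.

\begin{definition}[Null box]
A box is \emph{null} if $\phi_I(X)$ and $\phi_J(Y)$ are independent given $Z=z$ for every $z\in K$.
\end{definition}

Every box is null under $P\in\mcl P_0$. The next lemma bounds the bias caused by stratification. It also shows that this bias cannot be large in many windows at once. Put $\epsilon_S=4L^2h_S^{2s}$.

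\begin{lemma}[Stratification bias]\label{lem:bias}
Let $P$ be marginally smooth, and fix a design and a stratum $S$ of size $\eta\ge2$. There are numbers $\beta_S(I,J)\in[0,\epsilon_S]$ such that
\begin{equation}\label{eq:budget}
\sum_{I\in\mcl I_{l_1},\,J\in\mcl I_{l_2}}\beta_S(I,J)^2\le\eta^4\epsilon_S^2\qquad\text{for all }l_1,l_2,
\end{equation}
and, on every null box whose cube contains the points of $S$,
\begin{equation}\label{eq:bias}
|\E(U_S\mid\bZ)|\le\beta_S(I,J)\sqrt{(\eta-1)\E(V_S\mid\bZ)} .
\end{equation}
\end{lemma}

\subsection{Bias-corrected multiscale CMH scanning}

For each box, let
\[
\lambda=\log\frac e{|W|},\qquad
\bar\rho=\Big(\frac\lambda{n|K|}\Big)^{1/2}\vee\Big(\frac\lambda{n^2|K|}\Big)^{2s/(d+4s)} .
\]
A \emph{tuning} consists of a sign and integers $\eta\ge2$, $j$, $k$, each at most $\log^2(en)$ in absolute value. It determines a target correlation, a scale and a weight:
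\[
r=\bar\rho\,e^{j/\lambda},\qquad\sigma=\pm e^{k/\lambda},\qquad
\pi=\big\{(l_1+2)(l_2+2)(l_3+2)(\eta+2)(|j|+2)(|k|+2)\big\}^{-2}.
\]
The tuning is \emph{admissible} if $\Theta:=\eta r\max\{1,(\sigma^2|I||J|)^{-1/2}\}\le1/2$. For each box with $|W|\ge1/n$ and each admissible tuning, the scan takes three steps.

\emph{Stratification.} Among the unassigned points $Z_i\in K$, find one whose distance to its $(\eta-1)$th nearest unassigned neighbor is smallest. Make a stratum of it and these $\eta-1$ neighbors, breaking ties by index. Repeat until fewer than $\eta$ points remain.

\emph{Evidence.} With $w_{\kappa S}=(r-\kappa\epsilon_S)_+$ for $\kappa=1,2$, compute
\begin{align*}
E_1&=e^{-\sqrt\lambda/4}\prod_S\Big\{1+w_{1S}\frac{U_S}\sigma-\frac{w_{1S}^2}{\sqrt\lambda}\frac{V_S}{\sigma^2}\Big\},\\
E_2&=\prod_S\Big\{1+w_{2S}\frac{U_S}\sigma-\frac{w_{2S}\epsilon_S}2\Big(\eta-1+\frac{V_S}{\sigma^2}\Big)\Big\}.
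\end{align*}
Since $r|U_S/\sigma|\le\Theta$ and $r^2V_S/\sigma^2\le\Theta^2$, every factor in braces is at least $1-\Theta-\Theta^2\ge1/4$.

\emph{Multiplicity adjustment.} Let $G=1+\eta^5\sum_{S:\epsilon_S<r}\epsilon_S^2$. Declare $W$ \emph{significant} if, for some admissible tuning,
\begin{equation}\label{eq:rule}
E_1\ge\frac1{\alpha\pi|W|}\qquad\text{and}\qquad E_2\ge\frac G{\alpha\pi|K|}.
\end{equation}
The scan rejects CI if some box is significant.

Products of this kind come from testing by betting \citep{waudby}, and allowing for the worst-case bias follows \citet{donoho} and \citet{armstrong}. We use two products because of \eqref{eq:budget}. The first makes almost no allowance for bias and is adjusted for all boxes. The second allows for the largest possible bias and is adjusted for only $G$ windows in each cube.

\begin{theorem}[Finite-sample level control]\label{thm:level}
For every $n$, $d$, marginally smooth $P$ and design,
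\[
\PP_P(\text{some null box is significant}\mid\bZ)\le\alpha .
\]
In particular, the T1E is at most $\alpha$ over $\mcl P_0$.
\end{theorem}

\begin{theorem}[Local and global consistency]\label{thm:cons}
Let $Q$ be any distribution, and allow the scan to use any $L=L_n\ll n^{s/d}$. Each fixed box with $\E_Q[c_{IJ}(Z)1_K(Z)]\ne0$ is significant with probability tending to one. Such a box exists whenever $X\not\perp Y\mid Z$ under $Q$.
\end{theorem}

Thus $s=1$ and $L_n=\log n$ give a test that is consistent against all alternatives and has level $\alpha$, for all large $n$, under each Lipschitz null with unknown constant.

We now turn to associations that weaken with $n$. Fix $B>1$, and let $\tilde a,\tilde b$ denote $\phi_I(X),\phi_J(Y)$ centered at their conditional means given $Z$.

\begin{definition}[Local association]
The class $\mcl Q(W,\rho)$ consists of the marginally smooth $Q$ for which some $\sigma$ with $1/B\le|\sigma|\le B$ satisfies, for all $z,z'\in K$,
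\begin{equation}\label{eq:alt}
c_{IJ}(z)/\sigma\ge\rho,\qquad
\E(\tilde a^2\mid z)\,\E(\tilde b^2\mid z')\le\sigma^2,\qquad
\E(\tilde a^2\tilde b^2\mid z)\le\sigma^2 .
\end{equation}
\end{definition}

Here $\rho$ is on the scale of a correlation. For the conditional density $1+\rho\phi_I(x)\phi_J(y)$ with $\rho\ll(|I||J|)^{1/2}$, the log odds ratio of the window is asymptotic to $4\rho(|I||J|)^{-1/2}$.

Let $\mcl W_n$ be the set of all boxes of given depths, which may vary with $n$. These boxes share $\lambda$ and $\bar\rho$. Suppose $Z$ has a fixed density $p$ that is continuous and positive on $[0,1]^d$. We distinguish two regimes and define a boundary $\rho_W$ in each.

In the \emph{dense regime}, $n^{-2s/d}\ll\bar\rho\ll(|I||J|)^{1/2}$, and
\begin{equation}\label{eq:dense}
\rho_W=\Big(\frac{2\lambda}{n\int_Kp}\Big)^{1/2}.
\end{equation}
In the \emph{sparse regime}, $\bar\rho\ll(|I|\wedge|J|)\,n^{-2s/d}$, and
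\begin{equation}\label{eq:sparse}
\rho_W=\left(\frac{(d+2s)(d+4s)(2L)^{d/s}}{2s^2\omega_d}\cdot\frac\Lambda{n^2\int_Kp^2}\right)^{\frac{2s}{d+4s}},
\quad\Lambda=\lambda\vee\Big(2^{\frac d{2s}}\log\frac1{|K|}\Big).
\end{equation}

\begin{theorem}[Exact detection boundary]\label{thm:boundary}
Let $\lambda\to\infty$ and fix $\delta\in(0,1)$. In either regime, the following hold uniformly over a set of designs whose probability tends to one.
\begin{enumerate}
\item[(i)] The scan satisfies
\[
\min_{W\in\mcl W_n}\ \inf_{Q\in\mcl Q(W,(1+\delta)\rho_W)}\PP_Q(W\text{ is significant}\mid\bZ)\ge1-o(1).
\]
\item[(ii)] Every test $\psi$ with $\sup_{P\in\mcl P_0}\E_P(\psi\mid\bZ)\le\alpha$, even one that knows $p$ and the depths, satisfies
\[
\min_{W\in\mcl W_n}\ \inf_{Q\in\mcl Q(W,(1-\delta)\rho_W)}\E_Q(\psi\mid\bZ)\le\alpha+o(1).
\]
\end{enumerate}
If we assume only $\lambda\to\infty$ and $\bar\rho\ll|I|\wedge|J|$, then (i) and (ii) hold with $(1\pm\delta)\rho_W$ replaced by $A_n^{\pm1}\bar\rho$, for every $A_n\to\infty$.
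\end{theorem}

To interpret the regimes, put $t_n=n^{1-4s/d}|K|/\lambda$. The two terms of $\bar\rho$ are $n^{-2s/d}t_n^{-1/2}$ and $n^{-2s/d}t_n^{-2s/(d+4s)}$. So $t_n\to0$ in the dense regime, $t_n\to\infty$ in the sparse regime, and $\rho_W\asymp\bar\rho$ in both. When $d\le4s$, the dense regime covers all shrinking boxes with $n|W|\gg\lambda$. When $d>4s$, it covers such boxes only if their cubes are small enough. Its lower bound uses uniform conditional margins, so it also applies to tests that know these margins.

In the sparse regime the useful strata are pairs, and for $s=1$ their weights form an Epanechnikov kernel in the distance. Variation of the margins within a pair can hide a correlation of $\epsilon_S$ under the alternative and create one of $\epsilon_S$ under the null. A null distribution can do so in every cube at once, but only in a few windows per cube. This is why the factor $2^{d/(2s)}$ in \eqref{eq:sparse} multiplies $\log(1/|K|)$ alone.

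\section{Concluding remarks}

The guarantees above concern a modification of multiCMH, and Proposition~\ref{prop:cmh} shows that some modification is needed. The modified scan takes a smoothness bound as input, splits intervals at midpoints, and measures local association by a covariance of Haar scores. Its T1E is at most $\alpha$ but need not converge to $\alpha$. We have not studied its numerical performance.

The least favorable distributions for \eqref{eq:sparse} depend on the design. We therefore do not claim that constant for the problem in which errors are averaged over $\bZ$. The constant also remains open between the two regimes, where Theorem~\ref{thm:boundary} gives the order of the boundary provided $\bar\rho\ll|I|\wedge|J|$.

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
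\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs of the results in the main text}

The constant $C$ may change from line to line and does not depend on $n$. We use the identity $U_S=|S|^{-1}\sum_{i<j}(a_i-a_j)(b_i-b_j)$, with indices in $S$, and the same identity for the sums of squares in $V_S$. If $f,g$ are the conditional means of the scores and $c$ is their conditional covariance, it gives
\begin{equation}\label{eq:mean}
\E(U_S\mid\bZ)=\frac{|S|-1}{|S|}\sum_{i}c(Z_i)+\frac1{|S|}\sum_{i<j}\{f(Z_i)-f(Z_j)\}\{g(Z_i)-g(Z_j)\}.
\end{equation}
The stratification used by the scan has the following property for each $R>0$:
\begin{equation}\label{eq:cover}
\text{all but $C\eta(1+|K|R^{-d})$ of the points in $K$ lie in strata with }h_S\le2R .
\end{equation}
Indeed, the next stratum has diameter at most $2R$ as long as some set of diameter at most $R$ holds $\eta$ unassigned points, and $K$ is covered by $C(1+|K|R^{-d})$ such sets.

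\subsection{Proof of Proposition~\ref{prop:cmh}}

\begin{lemma}\label{lem:rough}
Let the scores be bounded and the strata have size at most $\eta$. If $n^{-1}\sum_Sh_S\to0$ in probability, then the last terms of \eqref{eq:mean} sum over $S$ to $o_P(n)$.
\end{lemma}
\begin{proof}
For any Lipschitz function $f_0$,
\[
\sum_S\sum_{i<j}|f(Z_i)-f(Z_j)|\le\eta\sum_{i=1}^n|f-f_0|(Z_i)+\eta^2\operatorname{Lip}(f_0)\sum_Sh_S .
\]
Lipschitz functions are dense in $L^1(P_Z)$, so the left side is $o_P(n)$. The claim follows because $g$ is bounded.
\end{proof}

The $U_S$ are bounded and independent given $\bZ$, so $\sum_SU_S=\sum_S\E(U_S\mid\bZ)+O_P(\sqrt n)$. Also $\sum_SV_S\le n$, so $M_n\ge n^{-1/2}\sum_SU_S$ when the latter is positive. In (i), \eqref{eq:mean} and Lemma~\ref{lem:rough} give $n^{-1}\sum_SU_S\ge\E c(Z)/2-o_P(1)$, as required.

For (ii), let $u$ be a unit vector. Under $P_u$, let the scores be conditionally independent with common mean $1/2+\gamma u^\top z$. For a small fixed $\gamma>0$, all $P_u$ lie in $\mcl P_0$. By \eqref{eq:mean},
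\[
\sum_S\E(U_S\mid\bZ)=\gamma^2u^\top Au,\qquad A=\sum_S|S|^{-1}\sum_{i<j}(Z_i-Z_j)(Z_i-Z_j)^\top .
\]
A given point has a neighbor within distance $t$ with probability at most $n\omega_dt^d$. With probability tending to one, therefore, half of the points have none within $n^{-1/d}/\log n$, and then $\operatorname{tr}A\ge n^{1-2/d}/(4\eta\log^2n)$. Draw $u$ uniformly and independently of $\bZ$. With probability tending to one, its inner product with a leading unit eigenvector of $A$ exceeds $1/\log n$ in absolute value, and then $u^\top Au\ge\operatorname{tr}A/(d\log^2n)$. As $1-2/d>1/2$, we get $\int\PP_{P_u}(M_n\le\log n)\,du\to0$. By Fatou's lemma, (ii) holds with $P=P_u$ for almost every $u$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Condition on $\bZ$ and take $i<j$ in $S$. Let $\mu$ and $\mu'$ be the laws of $(X_i,X_j)$ and $(X_j,X_i)$. They have densities $1+\tau$ and $1-\tau$ with respect to $\bar\mu=(\mu+\mu')/2$, for some function $\tau$. If $D$ is the Hellinger distance between the laws of $X_i$ and $X_j$, then $\int\sqrt{1-\tau^2}\,d\bar\mu=(1-D^2)^2$. By Jensen's inequality,
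\[
\int\tau^2d\bar\mu\le1-(1-D^2)^4\le4D^2\le\epsilon_S .
\]
The function $A_I(x,x')=\phi_I(x)-\phi_I(x')$ is antisymmetric. Hence $\int A_I\,d\mu=\int A_I\tau\,d\bar\mu$ and $\int A_I^2\,d\mu=\int A_I^2\,d\bar\mu$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pair}
\{\E(a_i-a_j)\}^2\le\gamma_{ij}(I)\,\E(a_i-a_j)^2,\qquad
\gamma_{ij}(I):=\int_{A_I\ne0}\tau^2d\bar\mu\le\epsilon_S .
\end{equation}
At each $(x,x')$, at most two of the $A_I$ with $I\in\mcl I_{l_1}$ are nonzero. So $\gamma(I)=\max_{i<j}\gamma_{ij}(I)$ satisfies $\sum_{I\in\mcl I_{l_1}}\gamma(I)\le\eta^2\epsilon_S$. Define $\gamma'(J)$ from $Y$ in the same way, and put $\beta_S=\{\gamma(I)\gamma'(J)\}^{1/2}$. This gives \eqref{eq:budget}. On a null box the vectors $(a_i)$ and $(b_i)$ are independent, so
\[
|\E U_S|\le\frac{\beta_S}\eta\sum_{i<j}\big\{\E(a_i-a_j)^2\,\E(b_i-b_j)^2\big\}^{1/2}
\le\beta_S\Big\{\E\sum_i(a_i-\bar a)^2\;\E\sum_i(b_i-\bar b)^2\Big\}^{1/2}.
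\]
By the same independence, the last expression in braces equals $(\eta-1)\E V_S$. \qed

\subsection{Proof of Theorem~\ref{thm:level}}

Condition on $\bZ$ and fix the depths and an admissible tuning. The strata and $G$ then depend on the box only through $K$, and the factors of each product are independent and positive. Call a box \emph{heavy} if $(\eta-1)\sum_{S:\epsilon_S<r}\beta_S(I,J)^2>1$, and \emph{light} otherwise. By \eqref{eq:budget}, each cube has at most $G$ heavy boxes.

On a null box, put $y=w_{1S}(\E V_S)^{1/2}/|\sigma|$. By \eqref{eq:bias}, the factor of $E_1$ indexed by $S$ has mean at most
\[
1+\beta_S\sqrt{\eta-1}\,y-y^2/\sqrt\lambda\le\exp\{(\eta-1)\beta_S^2\sqrt\lambda/4\},
\]
and it equals one if $\epsilon_S\ge r$. Hence $\E E_1\le1$ on light null boxes. Inequality \eqref{eq:bias} also gives $|\E U_S/\sigma|\le\epsilon_S(\eta-1+\E V_S/\sigma^2)/2$, so $\E E_2\le1$ on all null boxes.

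Apply Markov's inequality to $E_1$ on the light null boxes, of which there are at most $1/|W|$. Apply it to $E_2$ on the heavy null boxes in each of the $1/|K|$ cubes. The probability that some null box satisfies \eqref{eq:rule} is then at most $2\alpha\pi$. Summing over the depths and tunings, including both signs, gives at most
\[
4\alpha\Big(\sum_{m\ge2}m^{-2}\Big)^3\Big(\sum_{m\ge4}m^{-2}\Big)\Big(\sum_{m\in\mathbb Z}(|m|+2)^{-2}\Big)^2
\le4\alpha(0.65)^3(0.29)(1.04)^2<\alpha .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:cons}}

Let $\sigma=\pm1$ be the sign of $\E[c_{IJ}(Z)1_K(Z)]$, and let $2\mu>0$ be its absolute value. Take $\eta=2$ and a small fixed $r_0>0$. Since $n^{-1/2}\le\bar\rho\to0$, for large $n$ there is an admissible tuning with this $\sigma$ and $r\in[r_0/e,r_0]$.

Choose $R\to0$ with $R\gg n^{-1/d}$ and $L_nR^s\to0$. Call a pair \emph{tight} if $h_S\le2R$. By \eqref{eq:cover}, all but $o(n)$ of the points in $K$ are in tight pairs. Equation \eqref{eq:mean}, Lemma~\ref{lem:rough} and Chebyshev's inequality give $n^{-1}\sum_{S\text{ tight}}U_S/\sigma\to\mu$ in probability.

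Tight pairs have $\epsilon_S=o(1)$ uniformly. So the logarithm of the factor of a tight pair, in either product, is at least $rU_S/\sigma-Cr^2-o(1)$, where $C$ depends only on the window. The remaining $o(n)$ factors are at least $1/4$. Therefore
\[
n^{-1}\log E_\kappa\ge r(\mu-Cr)-o_P(1),\qquad\kappa=1,2.
\]
Take $r_0<\mu/(2C)$. The thresholds in \eqref{eq:rule} grow at most polynomially in $n$, which proves the first claim.

Suppose now that $\E[c_{IJ}(Z)1_K(Z)]=0$ for every box. Dyadic cubes, together with the empty set, form a generating $\pi$-system, so a.s.\ $c_{IJ}(Z)=0$ for all $I,J$. The indicator of a dyadic interval is a finite linear combination of $1$ and Haar functions. The kernel therefore a.s.\ factorizes on all dyadic rectangles, and $X\perp Y\mid Z$. \qed

\subsection{Proof of Theorem~\ref{thm:boundary}: upper bounds}

From here on, constants and $o(\cdot)$ terms are uniform over boxes and alternatives. Integration in polar coordinates gives
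\[
\int_{\mathbb R^d}(1-\|u\|^{2s})_+^2\,du=\frac{8s^2\omega_d}{(d+2s)(d+4s)} .
\]
Hence, with $\rho_W$ as in \eqref{eq:sparse},
\begin{equation}\label{eq:info}
\frac{n^2}2\int_Kp^2\int_{\mathbb R^d}(r-4\kappa L^2\|u\|^{2s})_+^2\,du
=2\kappa^{-d/(2s)}\Lambda\,(r/\rho_W)^{2+d/(2s)} .
\end{equation}
The following lemma reduces the power calculation to a property of the design.

\begin{lemma}\label{lem:growth}
Fix $\eta$ and $\delta'>0$, and consider tunings with $\lambda\to\infty$ and $\Theta\to0$. Let $Q$ be marginally smooth and satisfy \eqref{eq:alt} with the $\sigma$ of the tuning and $\rho=(1+\delta')r$. Put $T_\kappa=(\eta-1)\sum_Sw_{\kappa S}^2$. For large $n$, every design and $\kappa=1,2$,
\[
\E_Q(\log E_\kappa\mid\bZ)\ge T_\kappa/2-\sqrt\lambda,\qquad\Var_Q(\log E_\kappa\mid\bZ)\le CT_\kappa .
\]
\end{lemma}

\begin{proof}
Let $v_0=\sup_{z\in K}\E(\tilde a^2\mid z)>0$. Divide the first score by $\sqrt{v_0}$ and the second by $\sigma/\sqrt{v_0}$. On $K$ the new scores have conditional variances at most one, $\E\tilde a_i^2\tilde b_j^2\le1$ for all $i,j$, and covariances $c_i\in[\rho,1]$. Their statistics \eqref{eq:UV} are $u=U_S/\sigma$ and $v=V_S/\sigma^2$.

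Fix a stratum with $w=w_{\kappa S}>0$, so that $\epsilon=\epsilon_S<r\to0$. Let $\bar c$ be the average of its $c_i$. By \eqref{eq:pair}, the difference $\Delta$ between the means of a score at two of its points satisfies $\Delta^2\le\epsilon(2+\Delta^2)$. Thus $\Delta^2\le2\epsilon/(1-\epsilon)$, and \eqref{eq:mean} gives
\begin{equation}\label{eq:m1}
\E u\ge(\eta-1)(\bar c-\epsilon)-Cr^2 .
\end{equation}
Let $H$ be the $\eta\times\eta$ centering matrix. Then $u=a^\top Hb$, $(\eta-1)v=\|Ha\|^2\|Hb\|^2$, and $\sum_{i,j}H_{ij}^2=\operatorname{tr}H=\eta-1$. By independence across observations,
\begin{align*}
\E(\tilde a^\top H\tilde b)^2&=\sum_{i,j}H_{ij}^2\,\E\tilde a_i^2\tilde b_j^2+\sum_{i\ne j}(H_{ij}^2+H_{ii}H_{jj})c_ic_j\le\eta-1+C\bar c^2,\\
\E\|H\tilde a\|^2\|H\tilde b\|^2&=\sum_{i,j}H_{ii}H_{jj}\,\E\tilde a_i^2\tilde b_j^2+2\sum_{i\ne j}H_{ij}^2c_ic_j\le(\eta-1)^2+C\bar c^2 .
\end{align*}
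Since $\|H\E a\|+\|H\E b\|\le C\sqrt r$, Minkowski's inequality yields
\begin{equation}\label{eq:m2}
\E u^2\vee\E v\le\eta-1+C\bar c^2+o(1).
\end{equation}

Write the factor of $E_\kappa$ as $1+x$ with $x=wu-y$. For both values of $\kappa$,
\[
0\le y\le wr(\eta+v)\le w\Theta(1+\sqrt v),
\]
so $\E y^2=o(w^2)$ and $|x|\le C\Theta$. From \eqref{eq:m2},
\[
\E y\le w\{(\kappa-1)(\eta-1)\epsilon+Cr\bar c^2+o(r)\},\qquad
\E x^2\le w^2\{\eta-1+C\bar c^2+o(1)\}.
\]
Now use $\log(1+x)\ge x-(1+o(1))x^2/2$, together with \eqref{eq:m1}, $w\le r$ and $\bar c\le1$:
\[
\E\log(1+x)\ge(\eta-1)w\{(1-Cr)\bar c-\kappa\epsilon-w/2-o(r)\}.
\]
Because $\bar c\ge(1+\delta')r$ and $r-\kappa\epsilon=w$, this is at least $(\eta-1)w^2/2$ for large $n$. Also $\Var\log(1+x)\le C\E x^2\le Cw^2$. Summing over the independent strata completes the proof.
\end{proof}

We prove (i) using only $\bar\rho\ll(|I||J|)^{1/2}$ and either $t_n\to0$ or $t_n\to\infty$. The box is scanned, since $n|W|\ge\lambda|I||J|/\bar\rho^2\to\infty$. Choose a grid value
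\[
r\in[(1+\delta/3)\rho_W,\ (1+\delta/2)\rho_W],
\]
and round the $\sigma$ in \eqref{eq:alt} away from zero to the grid. Then $|j|+|k|=O(\lambda)$ and $\lambda\le\log(en)$. For fixed $\eta$ and large $n$, this tuning is available, $\Theta\to0$, and $\log(1/\pi)=O(\log\lambda)$. Lemma~\ref{lem:growth} applies with $\delta'=\delta/4$.

It suffices to find $\delta''>0$ such that, with probability tending to one, every cube satisfies
\begin{equation}\label{eq:goal}
T_1\ge(2+\delta'')\lambda,\qquad T_2\ge2\log(1/|K|)+\delta''\lambda,\qquad G\le C\lambda .
\end{equation}
Indeed, the mean of $\log E_\kappa$ then exceeds the logarithm of its threshold by a fixed positive multiple of $T_\kappa$. By Chebyshev's inequality, \eqref{eq:rule} fails with conditional probability $O(1/\lambda)$.

Let $N_K$ be the number of points in $K$. Since $n|K|\ge\lambda/\bar\rho^2\gg\lambda\ge\log(1/|K|)$, Chernoff's bound shows that, with probability tending to one,
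\begin{equation}\label{eq:NK}
N_K=(1+o(1))\,n\textstyle\int_Kp\qquad\text{for all }K .
\end{equation}

\emph{The case $t_n\to0$.} Fix $\eta$ with $(1-1/\eta)(1+\delta/3)^2>1$. Choose $R\gg n^{-1/d}$ with $R^{2s}\ll\bar\rho$. By \eqref{eq:cover}, all but $o(N_K)$ of the points in $K$ lie in strata with $\epsilon_S=o(r)$. Thus $T_\kappa\ge(1-o(1))(1-1/\eta)N_Kr^2$. Also $G\le1+CN_Kr^2$. Now \eqref{eq:goal} follows from \eqref{eq:dense} and \eqref{eq:NK}.

\emph{The case $t_n\to\infty$.} Take $\eta=2$ and define $R$ by $4L^2R^{2s}=r$. Then $nR^d\to0$ and
\[
n^2|K|R^d\asymp\lambda/r^2\gg n^{4s/d}.
\]
Divide $K$ into dyadic cells of side $\ell$, where $R\ll\ell\ll n^{-1/d}$. If a cell holds exactly two points $z,z'$, both farther than $R$ from its boundary, give it the value $(1-\kappa\|z-z'\|^{2s}/R^{2s})_+^2$. Give all other cells the value zero. When the value is positive, each of the two points is the unique nearest neighbor of the other, so they form a stratum. Hence $T_\kappa/r^2$ is at least the sum of the values.

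Suppose first that the design is a Poisson process of intensity $np$. The values are then independent and lie in $[0,1]$. Because $n\ell^d\to0$, $R/\ell\to0$, and $p$ is positive and uniformly continuous, their sum has mean $\mu$ equal to $(1+o(1))r^{-2}$ times \eqref{eq:info}. By Chernoff's bound, the sum falls below $(1-\mu^{-1/4})\mu$ with probability at most $e^{-\sqrt\mu/2}$. Conditioning on there being $n$ points multiplies this bound by at most $e\sqrt n$. There are at most $n$ cubes and $\mu\gg n^{4s/d}$. So, with probability tending to one,
\[
T_\kappa\ge2(1+\delta/3)\kappa^{-d/(2s)}\Lambda\qquad\text{for all $K$ and }\kappa=1,2 .
\]
By the definition of $\Lambda$, this gives the first two parts of \eqref{eq:goal}.

The expected number of pairs in $K$ within distance $R$ is some $\mu'\le C\lambda/r^2$. By a union bound, $m$ disjoint such pairs exist with probability at most $(\mu')^m/m!$. This is at most $e^{-m}$ for $m=\lceil e^2C\lambda/r^2\rceil$. Hence $G\le1+32mr^2=O(\lambda)$ for all cubes, with probability tending to one. This proves (i).

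\emph{The upper bound at $A_n\bar\rho$.} By passing to subsequences, we need only treat the remaining case $t_n\to t\in(0,\infty)$. There $\bar\rho\asymp n^{-2s/d}$ and $N_K\bar\rho^2\asymp\lambda$. Apply \eqref{eq:cover} with $\eta=2$ and $R$ a large multiple of $n^{-1/d}$. At least $N_K/4$ pairs have $\epsilon_S\le C\bar\rho$. For a grid value $r\sim A\bar\rho$ with $A$ a large constant, we get $T_\kappa\ge N_Kr^2/16\ge3\lambda$ and $G=O(\lambda)$. Thus \eqref{eq:goal} holds, and Lemma~\ref{lem:growth} applies because $A_n\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:boundary}: lower bounds}

We use a version of the standard truncated second moment argument.

\begin{lemma}\label{lem:mix}
Let $N\to\infty$ and fix $\gamma\in(0,1)$. Let $\mcl L_1,\dots,\mcl L_N$ be the likelihood ratios of product measures with respect to a product measure $\mu_0$. Write $\mcl L_W=\prod_b(1+u_{Wb})$ as the product of the likelihood ratios of the blocks $b$. Suppose that $\sup_{W,b}\|u_{Wb}\|_\infty\to0$, that $\E_0\mcl L_W\mcl L_{W'}=1$ for $W\ne W'$, and that
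\[
\chi_W:=\sum_b\E_0u_{Wb}^2\le2(1-\gamma)\log N\qquad\text{for all }W.
\]
Then $\E_0|N^{-1}\sum_W\mcl L_W-1|\to0$.
\end{lemma}
\begin{proof}
Under the $W$th measure, $\log\mcl L_W$ has mean $\sum_b\E_0(1+u_{Wb})\log(1+u_{Wb})=(1/2+o(1))\chi_W$ and variance $O(\chi_W)$. Put $\mcl L_W'=\mcl L_W1\{\mcl L_W\le N^{1-\gamma/2}\}$. Chebyshev's inequality gives $\E_0\mcl L_W'\to1$ uniformly in $W$. The average of the $\mcl L'_W$ has second moment at most $1+N^{-\gamma/2}$, so it tends to one in $L^2(\mu_0)$. It differs from the average of the $\mcl L_W$ by $o(1)$ in $L^1(\mu_0)$.
\end{proof}

Given the design, we construct a mixture $\mu_0$ over $\mcl P_0$ and mixtures $\mu_W$ over $\mcl Q(W,(1-\delta)\rho_W)$ that satisfy Lemma~\ref{lem:mix}. Since $\int\psi\,d\mu_0\le\alpha$, the average of $\int\psi\,d\mu_W$ is then at most $\alpha+o(1)$, which proves (ii). Put $\rho_K=(1-\delta/2)\rho_W$, a quantity that depends on $W$ only through $K$.

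\emph{The dense regime.} Use the conditional density $1$ for $\mu_0$ and $1+\rho_K1_K(z)\phi_I(x)\phi_J(y)$ for $\mu_W$. The latter is $1+o(1)$ uniformly, has uniform margins, and satisfies \eqref{eq:alt} with $\sigma=1$. The blocks are single observations. Orthonormality of the Haar functions gives $\E_0\mcl L_W\mcl L_{W'}=1$ for $W\neq W'$. By \eqref{eq:NK}, $\chi_W=N_K\rho_K^2=(2+o(1))(1-\delta/2)^2\lambda$. Lemma~\ref{lem:mix} applies with $N=1/|W|$.

\emph{The sparse regime.} We hide the covariance by random perturbations of the margins, an idea used by \citet{robins09}. To obtain the constant, we adapt the perturbations to each close pair.

\emph{Step 1: the alternatives and the blocks.} If $\Lambda=\lambda$, put $\kappa=1$ and use all boxes of $\mcl W_n$. Otherwise put $\kappa=2$, fix one window, and use all boxes with that window. In both cases the number $N_0$ of boxes used satisfies
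\begin{equation}\label{eq:N0}
\log N_0=(1+o(1))\kappa^{-d/(2s)}\Lambda\asymp\lambda .
\end{equation}
Fix $L_0<L$ with $(L/L_0)^{d/s}(1-\delta/2)\le1$, and let $\epsilon^0(t)=4L_0^2t^{2s}$. Define $R$ by $\epsilon^0(R)=9\max_K\rho_K$. The regime allows us to choose $R'$ with
\[
\bar\rho/(|I|\wedge|J|)\ll(R')^{2s}\ll n^{-2s/d}.
\]
In particular $R\ll R'$. Call a design point \emph{isolated} if no other point is within distance $R$. Two points form a \emph{clean pair} if they lie in the same cube, are within distance $R$, and have no third point within $R'$ of either. Clean pairs are disjoint. All remaining points are \emph{crowded}. The blocks are the clean pairs and the individual isolated and crowded points.

\emph{Step 2: the priors.} For the alternative $W=I\times J\times K$ we use conditional densities
\begin{equation}\label{eq:q}
\Big\{1+\sum_{I'\in\mcl I_{l_1}}f_{I'}(z)\phi_{I'}(x)\Big\}\Big\{1+\sum_{J'\in\mcl I_{l_2}}g_{J'}(z)\phi_{J'}(y)\Big\}+\rho_K1_K(z)\phi_I(x)\phi_J(y).
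\end{equation}
For the null we omit the last term. We specify the values of the $f$'s and $g$'s on the design, independently across blocks. For a clean pair $z_1,z_2$ in a cube $K'$, let
\[
\nu=\epsilon^0(\|z_1-z_2\|)\wedge(\rho_{K'}/\kappa),\qquad m=\{(\rho_{K'}-\kappa\nu)/2\}^{1/2}.
\]
Draw independent random signs $\xi_{I'}$ and $\xi'_{J'}$. Independently, draw $(\zeta_1,\zeta_2)$ uniformly from the four points $(\pm\sqrt{2\nu},0)$ and $(0,\pm\sqrt{2\nu})$. Then $\E\zeta_i^2=\nu$, $\zeta_1\zeta_2=0$ and $(\zeta_1-\zeta_2)^2=2\nu$.

Under the null prior, set $f_{I'}(z_i)=m\xi_{I'}$ and $g_{J'}(z_i)=m\xi'_{J'}$ on each clean pair. If $\kappa=2$, add $\zeta_i$ to both $f_I(z_i)$ and $g_J(z_i)$, where $I\times J$ is the fixed window. All values at other design points are zero.

The prior for $W$ differs only in the values of $f_I$ and $g_J$ at design points in $K$:
\[
f_I=-g_J=\begin{cases}m\xi_I+\zeta_i&\text{at the point $z_i$ of a clean pair},\\
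\pm\sqrt{\rho_K},\text{ with a random sign},&\text{at an isolated point},\\
0&\text{at a crowded point}.\end{cases}
\]

\emph{Step 3: the priors lie in the required classes.} All values are at most $3(\max_K\rho_K/2)^{1/2}$ in absolute value. Each function has squared increment at most $2\epsilon^0(\|z-z'\|)$ between design points $z,z'$. On a clean pair the squared increment is $2\nu$ or zero. At distances above $R$ it is at most $18\max_K\rho_K=2\epsilon^0(R)$. In every other case both points are crowded and the increment is zero. So each function is $s$-H\"older on the design with constant $\sqrt8L_0$.

All but at most one of the $f_{I'}$ are constant on each clean pair and vanish at the other design points. Their squared H\"older constants are therefore at most $C\bar\rho/(R')^{2s}$, and these sum to $o(1)$ by the choice of $R'$. The same holds for the $g_{J'}$.

A real $s$-H\"older function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant \citep{mcshane}, and truncating the extension preserves the supremum norm. Extend every function in this way. Since $\bar\rho\ll|I|\wedge|J|$, the density \eqref{eq:q} and its margins are $1+o(1)$ uniformly. Consequently
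\[
\mcl D_H^2(P_{X\mid Z=z},P_{X\mid Z=z'})=\frac{1+o(1)}8\sum_{I'}\{f_{I'}(z)-f_{I'}(z')\}^2\le(L_0^2+o(1))\|z-z'\|^{2s},
\]
and likewise for $Y$. For large $n$ all these distributions are marginally smooth, and the null prior is supported on $\mcl P_0$. Under \eqref{eq:q}, $c_{IJ}=\rho_K$ on $K$, and the other two expressions in \eqref{eq:alt} are $1+o(1)$. So the prior for $W$ is supported on $\mcl Q(W,(1-\delta)\rho_W)$.

\emph{Step 4: the mixture densities.} The mixtures $\mu_0$ and $\mu_W$ are products over blocks, and they agree on blocks outside $K$. On a block in $K$, write their densities as $q_0$ and $q_0+\Delta_W$. Both are $1+o(1)$ uniformly. On a single point $q_0=1$. At an isolated point $\Delta_W=0$, because $f_Ig_J=-\rho_K$. At a crowded point $\Delta_W=\rho_K\phi_I(x)\phi_J(y)$.

On a clean pair, abbreviate $a_i=\phi_I(x_i)$ and $b_i=\phi_J(y_i)$. We claim that
\begin{equation}\label{eq:Delta}
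\Delta_W=m^2(a_1-a_2)(b_1-b_2)+\vartheta\,a_1a_2b_1b_2,\qquad|\vartheta|\le C\rho_K^2 .
\end{equation}
To see this, expand the product of the two conditional densities and average. Both priors are invariant under a simultaneous change of all signs, so terms with an odd number of Haar factors vanish. Under both priors,
\[
\E f_I(z_1)f_I(z_2)=\E g_J(z_1)g_J(z_2)=m^2,
\]
so the two mixtures give the same law to $(x_1,x_2)$ and the same law to $(y_1,y_2)$. A term involving an interval $I'\ne I$ survives only if it contains $\phi_{I'}(x_1)\phi_{I'}(x_2)$. These terms sum to $m^2\phi_{I'}(x_1)\phi_{I'}(x_2)$ times the density of $(y_1,y_2)$, and hence cancel in $\Delta_W$. Terms involving $J'\ne J$ cancel in the same way.

It remains to compare the coefficients of $a_ib_j$ and $a_1a_2b_1b_2$. For $a_ib_i$, they are $\rho_K-m^2-\nu$ under the alternative and $(\kappa-1)\nu$ under the null, with difference $m^2$. For $a_1b_2$ and $a_2b_1$, they are $-m^2$ and $0$. For $a_1a_2b_1b_2$, both are $O(\rho_K^2)$. This proves \eqref{eq:Delta}. Since $\int(a_1-a_2)^2(b_1-b_2)^2=4$, it follows that
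\begin{equation}\label{eq:chi}
\int\Delta_W^2/q_0\le(1+o(1))\{\rho_K-\kappa\epsilon^0(\|z_1-z_2\|)\}_+^2+C\rho_K^4 .
\end{equation}

\emph{Step 5: orthogonality.} Boxes with different cubes perturb different blocks, so $\E_0\mcl L_W\mcl L_{W'}=1$ for them. Distinct boxes with the same cube occur only if $\kappa=1$. For these we show that $\int\Delta_W\Delta_{W'}/q_0=0$ on every block. On single points this follows from Haar orthogonality. On a clean pair,
\[
q_0=\Big\{1+m^2\sum_{I''}\phi_{I''}(x_1)\phi_{I''}(x_2)\Big\}\Big\{1+m^2\sum_{J''}\phi_{J''}(y_1)\phi_{J''}(y_2)\Big\}.
\]
By symmetry, suppose that the two windows have $I\ne I'$. The last term of \eqref{eq:Delta} vanishes unless $x_1,x_2\in I$, and there $\Delta_{W'}=0$. The same holds with $W$ and $W'$ exchanged, so only the product of the first terms remains. Now exchange the two halves of $I$ in both $x_1$ and $x_2$. This map preserves Lebesgue measure, $q_0$ and $\Delta_{W'}$, and it reverses the sign of $a_1-a_2$. The integral is therefore zero.

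\emph{Step 6: the total information.} Fix $K$ and let the design be random. Put
\[
F_K=\sum_{i<j:\ Z_i,Z_j\in K}\{\rho_K-\kappa\epsilon^0(\|Z_i-Z_j\|)\}_+^2 .
\]
Replacing $L$ by $L_0$ multiplies the left side of \eqref{eq:info} by $(L/L_0)^{d/s}$. With \eqref{eq:N0}, this gives $\E F_K\le(2-\delta+o(1))\log N_0$. The summands are bounded by $\rho_K^2$, vanish beyond distance $R$, and are independent unless they share an index. Hence $\Var F_K\le C\bar\rho^2(1+nR^d)\E F_K=o(\lambda)$.

The expected number of clean pairs in $K$ is at most $Cn^2|K|R^d\le C\lambda/\bar\rho^2$. So the last terms of \eqref{eq:chi} contribute $o(\lambda)$ in expectation. A crowded point in $K$ has a neighbor within distance $R$. Either that neighbor is outside $K$, or a third point is within $R'$ of one of the two. The expected number of crowded points in $K$ is thus at most
\[
Cn^2|K|R^d\big\{R|K|^{-1/d}+n(R')^d\big\}=o(\lambda/\bar\rho^2),
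\]
where we used $nR^d\to0$ and $n|K|\to\infty$. Each contributes $\rho_K^2$ to $\chi_W$.

These bounds do not depend on the window. With probability $1-o(1)$, uniformly in $K$, all boxes used with cube $K$ therefore have $\chi_W\le(2-\delta/2)\log N_0$. By Markov's inequality, with probability tending to one this holds for at least half of the cubes. Keep only the boxes with these cubes, of which there are $N\ge N_0/2$. Lemma~\ref{lem:mix} applies with $\gamma=\delta/5$, and (ii) follows.

\emph{The lower bound at $\bar\rho/A_n$.} Repeat the construction with $\rho_K=2\bar\rho/A_n$ and $\kappa=1$, using all boxes and treating every point that is not isolated as crowded. There are then no clean pairs and $R'$ is not needed, so Steps 3 to 5 require only $\bar\rho\ll|I|\wedge|J|$. Now $\chi_W$ is $\rho_K^2$ times the number of crowded points in $K$. By the definition of $\bar\rho$,
\[
\E\chi_W\le C\min\big\{n|K|\rho_K^2,\ n^2|K|\rho_K^{2+d/(2s)}\big\}\le C\lambda/A_n^2 .
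\]
Markov's inequality and Lemma~\ref{lem:mix} complete the proof as before. \qed

\end{document}
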